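# Shortest confidence intervals for edge weights at and beyond square-root sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** De-biased Lasso estimators give confidence intervals for the edge weights of a Gaussian graphical model when the degree $d$ is $o(\sqrt n/\log p)$. We extend the underlying asymptotic expansion to $d=o(n/\log p)$ and determine the best possible constant in its remainder. If $d=p^{\beta+o(1)}$, the standardized bias of our estimator is asymptotically at most $\kappa(\beta)\,d\log p/n$. The function $\kappa$ is defined by a univariate extremal problem, decreases from $\kappa(0)=1$ to $\kappa(1/2)=0$, and does not depend on the condition number. For $\beta<1/2$, a matching lower bound shows that the resulting intervals are asymptotically the shortest possible, leading constant included.

## 1 Undirected graphical models

### 1.1 Introduction

Let $X^1,\dots,X^n$ be independent $\mathcal N_p(0,\Sigma_0)$ vectors with sample covariance matrix $\hat\Sigma$. The non-zero off-diagonal entries of $\Theta_0=\Sigma_0^{-1}$ define the conditional independence graph, and we want a confidence interval for one entry $\Theta^0_{ij}$. For fixed $p$, the estimator $\hat T=\hat\Sigma^{-1}$ satisfies
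$$\hat T_{ij}-\Theta^0_{ij}=-(\Theta_i^0)^T(\hat\Sigma-\Sigma_0)\Theta_j^0+\mathrm{rem}\tag{1}$$
with a negligible remainder. Here $\Theta^0_j$ is the $j$-th column of $\Theta_0$. The linear term is asymptotically normal with variance $\sigma_{ij}^2/n$, where $\sigma_{ij}^2=\Theta^0_{ii}\Theta^0_{jj}+(\Theta^0_{ij})^2$.

Janková and van de Geer (2018, Theorem 6) prove (1) in high dimensions for the de-biased nodewise square-root Lasso. They assume a bounded spectrum, sub-Gaussian tails and maximal degree $d=o(\sqrt n/\log p)$, and obtain $\mathrm{rem}=O_P(d\log p/n)$. Their Theorems 3–5 treat the graphical Lasso under stronger conditions. Ren, Sun, Zhang and Zhou (2015) show that the Gaussian minimax rate is $n^{-1/2}+d\log p/n$ when $p\ge d^\nu$ for some $\nu>2$. Their upper and lower bounds involve different, unspecified constants. Cai and Guo (2017) give rate-optimal intervals for linear regression. More recently, further de-biasing steps were studied by Chetverikov, Sørensen and Tsyvinski (2026) for regression, and by Chang and Kuchibhotla (2026) for precision matrices with $p=o(n)$.

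To our knowledge, the exact limit of inference has not been determined once $d\log p/\sqrt n$ stays away from zero. We determine it for Gaussian data with $d=o(n/\log p)$, under the same restriction $p\ge d^\nu$. Theorem 1 establishes (1) with an exact bound on the remainder, Corollary 1 gives the intervals, and Theorem 2 shows that they cannot be shortened. The usual Lasso-based estimators miss this bound by a factor that grows with the condition number (Remark 1).

Several ingredients come from earlier work.

- The problem reduces to estimating the squared norm of a sparse normal mean, whose minimax rate is due to Collier, Comminges and Tsybakov (2017).
- Screening on one subsample and cleaning on another follows Wasserman and Roeder (2009). That screening can decouple a correlated design was exploited by Ji and Jin (2012).
- Our screening statistic is a de-biasing score of the kind used by Zhang and Zhang (2014) and Javanmard and Montanari (2014).
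- Least favourable mixtures are obtained by duality, as in Lepski, Nemirovski and Spokoiny (1999) and Polyanskiy and Wu (2019). The latter also apply complex analysis to such extremal problems.
- Critical values that allow for a bounded bias appear in Donoho (1994) and Armstrong and Kolesár (2018).

We write $N=\log p$ and $r_n=dN/n$. The letter $g$ denotes a standard normal variable and $\phi$ its density. The norm $\|\cdot\|$ is the Euclidean or spectral norm. The norm $\|A\|_{(k)}$ is the largest spectral norm of a submatrix of $A$ with at most $k$ rows and $k$ columns.

### 1.2 De-biasing in the presence of weak edges

Fix $i$ and $j$, possibly equal, and let $J=\{i,j\}$.

**Condition 1** (Bounded spectrum). The eigenvalues of $\Theta_0$ lie in $[1/L,L]$ for a constant $L>1$.

**Condition 2** (Sparsity). Nodes $i$ and $j$ have degree at most $d$, where $d\to\infty$, $d=o(n/\log p)$ and $\log d/\log p\to\beta\in[0,1)$.

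The degrees of the other nodes are unrestricted. We denote this class by $\mathcal G$ and regard $d$, $L$ and $\beta$ as known.

Suppose that a set $R\subset J^c$ of strong neighbours has been found, and let $K=(J\cup R)^c$. Let $P$ be the precision matrix of $X_J$ given $X_R$. Put $\Gamma=(\Theta^0_{KK})^{-1}$, and $\theta_l=\Theta^0_{K,l}$ for $l\in J$. The Schur complement formula gives
$$\Theta^0_{ij}=P_{ij}+\theta_i^T\Gamma\theta_j.\tag{2}$$
The first term can be estimated as in a fixed-dimensional model. The second collects the edges that were missed. We will express it through two squared norms $\sum_k\mu_k^2$ of nearly $d$-sparse vectors, observed with unit noise.

Such a sum can be estimated even when its non-zero terms cannot be located. What is needed is a statistic with a tiny variance at $\mu=0$, a moderate variance elsewhere, and a mean that stays under control for all $\mu$. For a function $\psi$ on $\mathbb R$, write
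$$F_\psi(\mu)=\mathbb E\psi(\mu+g),\qquad \|\psi\|_\phi^2=\mathbb E\psi(g)^2.$$
For $a,b>0$, call a pair $(\psi,t)$ with $t\ge0$ *$(a,b)$-admissible* if
$$\|\psi\|_\phi\le e^{-a},\qquad \|\psi\|_\infty\le e^{b},\qquad \sup_\mu|F_\psi(\mu)|=F_\psi(t)=1.$$
Let $t_*(a,b)$ be the infimum of such $t$, and define
$$\tau(a,b)=\lim_{x\to\infty}\frac{t_*^2(xa,xb)}{x},\qquad
\kappa(\beta)=\frac12\,\tau\Big(\frac12-\beta,\frac\beta2\Big)\quad(0<\beta<1/2).$$
We set $\kappa(0)=1$, and $\kappa(\beta)=0$ for $\beta\ge1/2$.

**Proposition 1.** *The limit $\tau$ exists and is convex on $(0,\infty)^2$. It satisfies $8a/\pi\le\tau(a,b)\le4a$, and $\sqrt{\tau(a,b)}\ge2\sqrt{a+b}-\sqrt{2b}$ if $b\le a$. Consequently $\kappa$ is continuous, convex and decreasing on $[0,1/2]$, with*
$$\frac2\pi(1-2\beta)\le\kappa(\beta)\le1-2\beta,\qquad
\kappa(\beta)\ge\big(\sqrt{1-\beta}-\sqrt{\beta/2}\big)^2\quad(\beta\le1/3).$$

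From now on $\kappa=\kappa(\beta)$. The next lemma supplies the function used in the bias correction.

**Lemma 1.** *Let $\beta>0$ and $\varepsilon>0$. There is $\eta>0$ such that, for large $n$, there exist $t^2\le(2\kappa+\varepsilon)N$ and an even function $\psi$ with $F_\psi(0)=0$ and*
$$\|\psi\|_\phi\le p^{-\eta}\min(1,d/\sqrt p),\qquad \sup_z|\psi(z)-z^2|\le p^{-\eta}\sqrt d,$$
$$\sup_\mu\big|F_\psi(\mu)-(\mu^2-t^2)_+\big|=o(N).$$

For $\beta=0$ we simply take $t^2=(2+\varepsilon)N$ and $\psi(z)=(z^2-t^2)_+$.

### 1.3 Screening and whitening

Whitening all of $X_K$ would destroy sparsity. We therefore whiten only the coordinates that survive a crude screening. The survivors may greatly outnumber the observations. It is enough that almost every irrelevant coordinate survives with small probability.

Fix $\varepsilon\in(0,1/4)$. Split the data into two pilot samples of size $\lfloor\varepsilon n\rfloor$ and a main sample, with sample covariance matrices $\hat\Sigma^{(1)},\hat\Sigma^{(2)},\hat\Sigma^{(3)}$. Choose $\gamma\to0$ with $\gamma/\sqrt{r_n}\to\infty$, and put $h=(\gamma^{1/2}+N^{-1/4})\sqrt{N/n}$. If a program below is infeasible, the estimator is set to zero.

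*Step 1: strong edges.* For $l\in J$, compute the column estimator of Cai, Liu and Luo (2011),
$$\check\Theta_l\in\operatorname{argmin}\Big\{\|x\|_1:\ \|\hat\Sigma^{(1)}x-e_l\|_\infty\le C_L\sqrt{N/(\varepsilon n)}\Big\},$$
where $C_L$ is a large constant. Let $R$ be the union, over $l\in J$, of the positions of the $d$ largest absolute entries of $\check\Theta_l$ outside $J$.

In each of the other two samples, project the data onto the orthogonal complement of the columns indexed by $R$, using an orthonormal basis of that complement. Call the resulting columns $Y$ (indexed by $J$) and $Z$ (indexed by $K$). This costs $|R|\le2d$ rows. Given $R$, the rows of $(Y,Z)$ are independent centred Gaussian vectors with precision matrix $\Theta^0_{R^cR^c}$.

*Step 2: screening.* Let the reduced second sample have $m_2$ rows. Using only its matrix $Z$, find $U\in\mathbb R^{m_2\times K}$ and a symmetric $\tilde\Gamma$ with eigenvalues in $[1/L,L]$ such that
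$$\|U^TZ/m_2-I\|_{(2d)}\le\gamma,\qquad \|\tilde\Gamma-Z^TZ/m_2\|_{(2d)}\le\gamma,\qquad \max_k\|U_k\|^2\le2Lm_2.\tag{3}$$
Put $\tilde\theta=-U^TY(\check\Theta_i)_J/m_2$, and
$$D=\operatorname{diag}\big(\min\{1,(|\tilde\theta_k|/h-1)_+\}\big),\qquad G=D\tilde\Gamma D+I-D^2.$$

*Step 3: whitening.* Let the reduced main sample $(Y,Z)$ have $m$ rows. With a matrix $\Xi$ of independent standard normal entries, form
$$V=\big(ZD+\Xi(I-D^2)^{1/2}\big)G^{-1/2}.$$

*Step 4: correction.* Let $\hat P=(Y^TY/m)^{-1}$ and $\hat\varrho=\hat P_{ij}/(\hat P_{ii}\hat P_{jj})^{1/2}$. Regress each column $V_k$ on $Y$, obtaining coefficients $(\hat c_{kl})_{l\in J}$ and residual sum of squares $\mathrm{RSS}_k$. Define
$$x_k^\pm=\sqrt{\frac m{2(1\pm\hat\varrho)}}\bigg(\frac{\hat c_{ki}}{\hat P_{ii}^{1/2}}\pm\frac{\hat c_{kj}}{\hat P_{jj}^{1/2}}\bigg),\qquad
z_k^\pm=\frac{\chi_k\,x_k^\pm}{\sqrt{(x_k^\pm)^2+\mathrm{RSS}_k}}.$$
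The $\chi_k$ are independent chi variables with $m'=m-|J|+1$ degrees of freedom. This studentization makes $z_k^\pm$ exactly standard normal in the absence of signal. Finally, put $\hat Q_\pm=\sum_k\psi(z_k^\pm)+\kappa dN$ and
$$\hat T_{ij}=\hat P_{ij}+\frac{(\hat P_{ii}\hat P_{jj})^{1/2}}m\Big(\frac{1+\hat\varrho}2\,\hat Q_+-\frac{1-\hat\varrho}2\,\hat Q_-\Big).\tag{4}$$
If $i=j$, then $\hat\varrho=1$ and all terms with index "$-$" are omitted.

#### Oracle bounds

Given the pilot samples and $Y$, the rows of $V$ are independent Gaussian vectors with covariance matrix
$$\Omega=G^{-1/2}(D\Gamma D+I-D^2)G^{-1/2}.$$
The standardized coefficients of their regression on $Y_l$ form the vector $-w_l$, where
$$w_l=\operatorname{diag}(\Omega)^{-1/2}G^{-1/2}D\Gamma\theta_l.$$
The following lemma explains why $L$ does not enter the final constant.

**Lemma 2.** *Assume Conditions 1 and 2 and fix $\varepsilon$. Uniformly over $\mathcal G$, we have $\|\theta_l\|^2=O_P(r_n)$ for $l\in J$. There are vectors $\bar w_l$, determined by $\Theta_0$ and the pilot samples and supported on a common set of size at most $(1+o_P(1))d$, such that*
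$$\|\bar w_l\|^2=O_P(r_n),\qquad \|w_l-\bar w_l\|^2=o_P(r_n),\qquad \bar w_i^T\bar w_j=\theta_i^T\Gamma\theta_j+o_P(r_n).$$

#### Asymptotic normality

**Theorem 1** (Regime $d=o(n/\log p)$). *Assume Conditions 1 and 2, and let $\varepsilon\to0$ sufficiently slowly. Uniformly over $\mathcal G$, the estimator (4) satisfies*
$$\hat T_{ij}-\Theta^0_{ij}=-(\Theta_i^0)^T(\hat\Sigma-\Sigma_0)\Theta_j^0+\mathrm{bias}+o_P\Big(\frac1{\sqrt n}+\frac{d\log p}n\Big),$$
*where the term $\mathrm{bias}$ depends only on $\Theta_0$ and the $o(n)$ pilot observations, and*
$$|\mathrm{bias}|\le\kappa(\beta)\sqrt{\Theta^0_{ii}\Theta^0_{jj}}\;\frac{d\log p}n.$$
*Moreover, $\hat P-\Theta^0_{JJ}=o_P(1)$.*

For $d=o(\sqrt n/\log p)$ this reduces to the known limit $\sqrt n(\hat T_{ij}-\Theta^0_{ij})/\sigma_{ij}\rightsquigarrow\mathcal N(0,1)$. For larger $d$ the interval has to allow for the bias. Fix $\alpha\in(0,1/2)$. For a positive definite matrix $A$ indexed by $J$, let $\ell_n(A)$ be the $(1-\alpha)$-quantile of
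$$\bigg|\,\kappa\sqrt{A_{ii}A_{jj}}\;\frac{d\log p}n+\sqrt{\frac{A_{ii}A_{jj}+A_{ij}^2}n}\;g\,\bigg|.$$

**Corollary 1.** *Let $\beta<1/2$. Then $\ell_n(\hat P)/\ell_n(\Theta^0_{JJ})\to1$ in probability, uniformly over $\mathcal G$. There is a sequence $c_n\to1$ such that*
$$\liminf_n\ \inf_{\Theta_0\in\mathcal G}\mathbb P\big(|\hat T_{ij}-\Theta^0_{ij}|\le c_n\ell_n(\hat P)\big)\ge1-\alpha.$$
*If $d=O(\sqrt n/\log p)$, one may take $c_n=1$.*

#### Optimality

The lower bound holds even when every node has degree at most $d$. Fix a symmetric matrix $A$ indexed by $J$, with eigenvalues in $(1/L,L)$. Let $\mathcal G(A)$ consist of the matrices in $\mathcal G$ with maximal degree at most $d$ and $\|\Theta^0_{JJ}-A\|\le\sqrt{r_n}+n^{-1/4}$.

**Theorem 2** (Regime $d=o(n/\log p)$). *Let $\beta<1/2$. For every $c_0<1$ and every sequence of possibly randomized estimators $T$,*
$$\limsup_n\ \inf_{\Theta_0\in\mathcal G(A)}\mathbb P\big(|T-\Theta^0_{ij}|\le c_0\,\ell_n(A)\big)<1-\alpha.$$

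Apply this to the midpoint of an interval. It follows that no uniformly valid interval has half-length at most $c_0\ell_n(\Theta^0_{JJ})$ with probability tending to one uniformly. For example, let $d\log p=\sqrt n$, $\beta=0$ and $\Theta^0_{ij}=0$. The optimal $95\%$ critical value is then $2.65$, in place of $1.96$.

**Remark 1.** Lasso-based estimators with the usual penalty do not attain this bound. Let $i\ne j$, $X_J\sim\mathcal N(0,I)$, $1<L'<L$ and $\rho=(1-\sqrt\beta)\sqrt{2N/n}$. Let $d-1$ further coordinates equal $\rho(X_i+X_j)+\zeta_k$, where $\zeta$ is an independent Gaussian vector with covariance matrix $I-(1-1/L')\mathbf 1\mathbf 1^T/(d-1)$. Let the remaining coordinates be independent standard normal. This model has maximal degree $d$, lies in $\mathcal G$ for large $n$, and has $\Theta^0_{ij}=L'(d-1)\rho^2$.

Since $\rho+\sqrt{2\log d/n}\sim\sqrt{2N/n}$, a union bound shows that all sample correlations of $X_i$ or $X_j$ with other variables are at most $(1+o_P(1))\sqrt{2N/n}$ in absolute value. Take a standardized penalty level of at least $\sqrt{(2+\eta)N/n}$, with $\eta>0$ fixed. Both square-root Lasso fits then vanish with probability tending to one, and the de-biased estimate is $O_P(n^{-1/2})$. Its bias is asymptotically of size $2L'(1-\sqrt\beta)^2r_n\ge L'\kappa r_n$.

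### 1.4 Computational view

Step 1 consists of at most two linear programs, and Steps 3 and 4 are linear algebra. The function $\psi$ is univariate and does not depend on the data. The constraints (3) are convex, but the norm $\|\cdot\|_{(2d)}$ involves a search over subsets.

This search can be avoided if $d=o(\sqrt{n/\log p})$, a range that contains the whole critical regime $d\asymp\sqrt n/\log p$. Take $\gamma=(d^2N/n)^{1/4}$, and replace the first two constraints in (3) by the entrywise bound $\gamma/(2d)$. The new constraints imply (3). They are feasible with probability tending to one, because $\gamma/d\gg\sqrt{N/n}$. Step 2 then becomes a convex program of polynomial size.

### 1.5 Discussion

One might expect $\kappa$ to equal the sparse detection boundary of Ingster (1997) and Donoho and Jin (2004). In our notation that boundary is $(1-\sqrt\beta)^2$ for $\beta\le1/4$ and $1/2-\beta$ for $1/4\le\beta<1/2$. Proposition 1 shows that $\kappa$ is strictly larger for every $\beta\in(0,1/2)$. The proof of Theorem 2 indicates why: a set of weak edges can be detectable and still be imitated by a much smaller set of edges with other weights. The upper bound $1-2\beta$ corresponds to thresholding at $\sqrt{2\log(p/d^2)}$, as in Collier, Comminges and Tsybakov (2017).

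The results have some limits. They concern Gaussian data, whereas the expansion of Janková and van de Geer also covers sub-Gaussian data. The intervals use a bound on the degree, which Cai and Guo (2017) showed to be unavoidable in the analogous regression problem. The $o(1)$ terms may decay slowly, and we make no claim about small samples.

## 2 Conclusion

Below square-root sparsity, the precision of inference on an edge weight is set by the Fisher information. At and beyond that level, it is set by the Fisher information together with the bias bound $\kappa(\beta)\,d\log p/n$. For $\beta<1/2$, one estimator attains both, for any fixed bound on the spectrum. We leave open a closed form for $\kappa$ on $(0,1/2)$, and an efficient algorithm for $d\gtrsim\sqrt{n/\log p}$. For $\beta\ge1/2$, Theorem 1 gives a remainder $o_P(n^{-1/2}+d\log p/n)$ but does not identify its optimal order.

## 3 Proofs

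### 3.1 Proofs for the extremal problem

Let $c,s>0$ with $c^2+s^2=1$. The *product* of two functions $\psi_1,\psi_2$ is
$$\psi(z)=\mathbb E\big[\psi_1(cz+sg)\,\psi_2(sz-cg)\big].$$
If $z\sim\mathcal N(\mu,1)$, the two arguments are independent with laws $\mathcal N(c\mu,1)$ and $\mathcal N(s\mu,1)$. Together with Jensen's inequality, this gives
$$F_\psi(\mu)=F_{\psi_1}(c\mu)F_{\psi_2}(s\mu),\quad \|\psi\|_\phi\le\|\psi_1\|_\phi\|\psi_2\|_\phi,\quad \|\psi\|_\infty\le\|\psi_1\|_\infty\|\psi_2\|_\infty.\tag{5}$$
The *localization* $\psi^{\rm loc}$ of a function $\psi$ at $t$ is its product with $x\mapsto\sqrt2e^{-(x-st/c)^2/2}$. By (5) and the Cauchy–Schwarz inequality,
$$F_{\psi^{\rm loc}}(\mu)=F_\psi(c\mu)\,e^{-s^2(\mu-t/c)^2/4},\qquad \|\psi^{\rm loc}\|_\phi\le\sqrt2\|\psi\|_\phi,\tag{6}$$
$$\psi^{\rm loc}(z)^2\le2e^{-s^2(z-t/c)^2/3}\,\mathbb E\psi(cz+sg)^2.\tag{7}$$

**Proof of Proposition 1.** *Existence and upper bound.* Let $C=1/\mathbb P(|g|\le1)$. For $t\ge1$, the function $\psi=C\,1\{|z-t|\le1\}$ has $\sup|F_\psi|=F_\psi(t)=1$ and $\|\psi\|_\phi\le Ce^{-(t-1)^2/4}$. Hence $t_*(a,b)\le1+2\sqrt{a+\log C}$ once $b\ge\log C$.

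Given two admissible pairs $(\psi_1,t_1)$ and $(\psi_2,t_2)$, apply (5) with $c:s=t_1:t_2$. This shows that $t_*^2$ is subadditive in $(a,b)$. By Fekete's lemma $\tau$ exists, and $\tau\le4a$. Being subadditive and positively homogeneous, $\tau$ is convex, and hence continuous.

*First lower bound.* Let $(\psi,t)$ be $(a,b)$-admissible. The function $F(\zeta)=\mathbb E[\psi(g)e^{\zeta g-\zeta^2/2}]$ is an entire extension of $F_\psi$. By Cauchy–Schwarz, $|F(\zeta)|\le e^{-a+|\zeta|^2/2}$. For $u\ge0$ consider
$$f(w)=F(u\cos w)\exp\big(4aw/\pi-u^2\sin(2w)/4\big),\qquad 0\le\operatorname{Re}w\le\pi/4.$$
On $\operatorname{Re}w=0$ the number $\cos w$ is real, so $|f|\le1$. On $\operatorname{Re}w=\pi/4$ we have $2|\cos w|^2=\sin 2w=\cosh(2\operatorname{Im}w)$, so again $|f|\le1$. Inside the strip, $\log|f|\le O(e^{2|\operatorname{Im}w|})$. The critical exponent for a strip of width $\pi/4$ is $4$, so the Phragmén–Lindelöf principle gives $|f|\le1$ throughout.

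Take $w$ real and $u=t/\cos w$. Then $4aw/\pi\le u^2\sin(2w)/4$. Letting $w\downarrow0$ gives $t^2\ge8a/\pi$.

*Second lower bound.* Let $b\le a$ and $x=2\sqrt{a+b}$. The first bound gives $x\le2t$. If $t\le x$, split the integral $F_\psi(t)$ at $x$. Use the bound on $\|\psi\|_\infty$ to the right of $x$, and Cauchy–Schwarz to the left:
$$1\le e^{b-(x-t)^2/2}+e^{-a+t^2/2-(2t-x)^2/4}=2e^{b-(x-t)^2/2}.$$
Thus $t\ge x-\sqrt{2(b+\log2)}$ in all cases. Rescaling gives the bounds on $\tau$, and substitution gives those on $\kappa$. They imply continuity at $0$ and $1/2$. Finally, $\kappa$ is decreasing because it is convex, positive on $[0,1/2)$ and zero at $1/2$. ∎

**Proof of Lemma 1.** By Proposition 1 we can fix $a>(1/2-\beta)_+$, $b\in(0,\beta/2)$ and $c<1$ with $\tau(a,b)/c^2<2\kappa+\varepsilon$.

*A non-negative peak.* Take a nearly optimal $(aN/2,bN/2)$-admissible pair and form its product with itself, using equal weights. We obtain an $(aN,bN)$-admissible pair $(\psi_1,t_1)$ with $0\le F_{\psi_1}\le1$ and $t_1^2\sim\tau(a,b)N$.

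For complex $\zeta$ we have $|F_{\psi_1}(\zeta)|\le p^be^{(\operatorname{Im}\zeta)^2/2}$. The three lines theorem gives $|F_{\psi_1}(\zeta)|\le e^{(bN+1/2)|\operatorname{Im}\zeta|}$ for $|\operatorname{Im}\zeta|\le1$. Cauchy's estimate on discs of radius $1/N$ then gives $\sup_{\mathbb R}|F'_{\psi_1}|=O(N)$.

Let $\psi_2$ be the localization of $\psi_1$ at $t_1$, and put $t_2=t_1/c$. By (6) and the derivative bound,
$$0\le F_{\psi_2}(\mu)\le e^{-s^2(\mu-t_2)^2/4},\qquad \int_0^\infty F_{\psi_2}\gtrsim1/N.$$

*A one-sided kernel.* Put $\psi_3=\psi_21_{[0,\infty)}$. Since $\phi(z-\mu)\le\phi(z)e^{-\mu^2/2}$ when $z\mu\le0$,
$$|F_{\psi_3}(\mu)-F_{\psi_2}(\mu)1\{\mu\ge0\}|\le\sqrt2\,p^{-a}e^{-\mu^2/2}.$$
Hence $I_0:=\int\psi_3=\int F_{\psi_3}\gtrsim1/N$ and $\int|F_{\psi_3}|\sim I_0$. Splitting the integral at $|\mu-t_2|=C\sqrt{\log N}$, with $C$ large, gives $\int(\mu-t_2)^2|F_{\psi_3}|=O(I_0\log N)$. Define
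$$t=I_0^{-1}\int z\psi_3(z)\,dz=I_0^{-1}\int\mu F_{\psi_3}(\mu)\,d\mu=t_2+O(\sqrt{\log N}).$$
Then $t^2\le(2\kappa+\varepsilon)N$ for large $n$. Using also (7),
$$I_0^{-1}\int\big(1+(x-t)^2\big)|F_{\psi_3}(x)|\,dx=O(\log N),\qquad I_0^{-1}\int\big(1+(x-t)^2\big)|\psi_3(x)|\,dx\le p^{b+o(1)}.\tag{8}$$

*Superposition.* Let $f(x)=(x^2-t^2)1\{x\ge t\}$ and
$$\psi_+(z)=I_0^{-1}\int_0^\infty\psi_3(z-u)f(t+u)\,du=I_0^{-1}\int\psi_3(x)f\big(z-(x-t)\big)\,dx.$$
The function $F_{\psi_+}$ is given by the same formula with $F_{\psi_3}$ in place of $\psi_3$. With $f'$ the right derivative, we have $|f(z-u)-f(z)+uf'(z)|\le u^2+2t|u|$. The linear term integrates to zero by the choice of $t$. So (8) gives
$$\|F_{\psi_+}-f\|_\infty=o(N),\qquad \|\psi_+-f\|_\infty\le p^{b+o(1)}.$$
Since $\psi_3$ vanishes on the negative axis, $\|\psi_3(\cdot-u)\|_\phi\le e^{-u^2/4}\|\psi_3\|_\phi$ for $u\ge0$. Minkowski's inequality gives $\|\psi_+\|_\phi\le p^{-a+o(1)}$.

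Finally, $f(z)+f(-z)=(z^2-t^2)_+$. Therefore $\psi(z)=\psi_+(z)+\psi_+(-z)-2\mathbb E\psi_+(g)$ has the required properties for small $\eta$. ∎

### 3.2 Proofs for the estimator

We argue along an arbitrary sequence of matrices in $\mathcal G$, which yields uniformity. Constants may depend on $\varepsilon$, $\beta$ and $L$.

**Proof of Lemma 2.** *The first sample.* By Bernstein's inequality, $\Theta_l^0$ is feasible in Step 1 with probability tending to one. Then $\Delta=\check\Theta_l-\Theta^0_l$ satisfies
$$\|\Delta\|_1\le2\sqrt{d+1}\,\|\Delta\|,\qquad \Delta^T\hat\Sigma^{(1)}\Delta=O(\sqrt{N/n})\|\Delta\|_1.$$
Theorem 1 of Raskutti, Wainwright and Yu (2010) states that, for $n_1$ Gaussian observations, with probability tending to one and for all $x$,
$$(x^T\hat\Sigma^{(1)}x)^{1/2}\ge\tfrac14(x^T\Sigma_0x)^{1/2}-9\big(\max_k\Sigma^0_{kk}\,N/n_1\big)^{1/2}\|x\|_1.$$
As $r_n\to0$, it follows that $\|\Delta\|=O(\sqrt{r_n})$. Keeping the $d$ largest entries gives a best $d$-term approximation, and $\Theta^0_{J^c,l}$ is $d$-sparse. Hence $\|\theta_l\|\le2\|\Delta\|$. We condition on a first sample for which these bounds hold.

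*Screening.* The covariance matrix $\Sigma_Z$ of a row of $Z$ has eigenvalues in $[1/L,L]$, and $\|\Sigma_Z-\Gamma\|=O(r_n)$. For $U=Z\Sigma_Z^{-1}$ and $\tilde\Gamma=\Sigma_Z$, the first two norms in (3) are $O_P(\sqrt{r_n})$. This follows from Bernstein's inequality and a union bound over $1/4$-nets of the unit spheres of all supports of size $2d$. The entrywise errors are $O_P(\sqrt{N/n})$, and the third constraint holds by the same inequality. So (3) is feasible with probability tending to one. We condition on such a $Z$, which fixes $U$ and $\tilde\Gamma$, with $\|\tilde\Gamma-\Gamma\|_{(2d)}=o(1)$.

Given $Z$, we have $-Y(\check\Theta_i)_J=Z\theta'+e$, where $e$ has independent centred Gaussian entries of bounded variance. The vector $\theta'=\Theta^0_{KJ}(\Theta^0_{JJ})^{-1}(\check\Theta_i)_J$ is $2d$-sparse, and $\|\theta'-\theta_i\|=O(r_n)$. Thus $\tilde\theta$ has mean $\bar\theta=U^TZ\theta'/m_2$, and its coordinates have variance $O(1/n)$. By (3),
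$$\|(\bar\theta-\theta_i)_S\|^2=O(\gamma^2r_n)\quad\text{whenever }|S|\le2d.\tag{9}$$

Let $\bar D,\bar G,\bar\Omega$ be defined like $D,G,\Omega$, with $\bar\theta$ in place of $\tilde\theta$. The matrix $\bar D$ is supported on $\bar S=\{k:|\bar\theta_k|>h\}$. Since $dh^2\ge\gamma r_n$, (9) shows that only $O(\gamma d)$ elements of $\bar S$ lie outside the support of $\theta_i$. So $|\bar S|\le(1+o(1))d$.

Let $\theta^\circ$ be the restriction of $\theta_i$ to $\{k:|\bar\theta_k|\ge2h\}$. Then $\bar D\theta^\circ=\theta^\circ$, and by (9),
$$\|\theta_i-\theta^\circ\|\le2h\sqrt d+O(\gamma\sqrt{r_n})=o(\sqrt{r_n}).$$

*Whitening.* For a random matrix $M$ and a fixed matrix $\bar M$, both of bounded norm, write $M\approx\bar M$ if
$$\sup_{\|x\|=1}\mathbb E\|(M-\bar M)x\|^2\to0.$$
This relation is preserved by sums. It is also preserved by products, because $MM'-\bar M\bar M'=M(M'-\bar M')+(M-\bar M)\bar M'$.

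We have $\mathbb E(D_{kk}-\bar D_{kk})^2=O(1/(nh^2))=O(N^{-1/2})$ for all $k$, so $D\approx\bar D$ and $G\approx\bar G$. The eigenvalues of $G$ and $\bar G$ lie in $[1/L,L]$. Uniform polynomial approximation of $x^{-1/2}$ on this interval gives $G^{-1/2}\approx\bar G^{-1/2}$, and hence $\Omega\approx\bar\Omega$. Moreover,
$$\|\bar\Omega-I\|\le L\|\bar D(\Gamma-\tilde\Gamma)\bar D\|=o(1).$$
Therefore $\max_k\mathbb E(\Omega_{kk}-1)^2\to0$. The eigenvalues of $\Omega$ lie in $[L^{-2},L^2]$, so $\operatorname{diag}(\Omega)^{-1/2}\approx I$.

It follows that $\|w_l-\bar w_l\|^2=o_P(r_n)$ for $\bar w_l=\bar G^{-1/2}\bar D\Gamma\theta_l$. These vectors have norm $O(\sqrt{r_n})$. They are supported on $\bar S$, since $\bar G$ is block diagonal with respect to $\bar S$ and its complement.

Finally, $\bar G\theta^\circ=\bar D\tilde\Gamma\theta^\circ$ differs from $\bar D\Gamma\theta_i$ by $o(\sqrt{r_n})$ in norm. Hence
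$$\bar w_i^T\bar w_j=(\bar G^{-1}\bar D\Gamma\theta_i)^T\bar D\Gamma\theta_j=(\theta^\circ)^T\Gamma\theta_j+o(r_n)=\theta_i^T\Gamma\theta_j+o(r_n).\qquad∎$$

**Lemma 3.** *Let $\xi_1,\dots,\xi_q\in\mathbb R^{m'}$ be jointly Gaussian and centred, with $q\le p$ and $m'\asymp n$. Suppose that $\operatorname{cov}(\xi_k,\xi_l)=W_{kl}I$ for a correlation matrix $W$ with $\|W\|=O(1)$. Put*
$$v_k=\mu_ke_1+\xi_k,\qquad z_k=\chi_kv_{k1}/\|v_k\|,$$
*with independent chi variables $\chi_k$ on $m'$ degrees of freedom. Suppose that $\|\mu-\bar\mu\|^2=o(dN)$ for a $2d$-sparse vector $\bar\mu$ with $\|\bar\mu\|^2=O(dN)$. Then*
$$\sum_k\psi(z_k)=\sum_k(\bar\mu_k^2-t^2)_++o_P(dN).$$

**Proof.** *One coordinate.* Drop the index $k$ and let $\omega=v/\|v\|$. Then $\mathbb E\omega_1^2\le(1+\mu^2)/(m'-3)$, which is $o(1)$ uniformly in $k$. Since $z-v_1=\omega_1(\chi-\|v\|)$ and a chi variable has variance at most one,
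$$\mathbb E(z-\mu)^2\le10+4\mu^2\,\mathbb E\omega_1^2=10+o(\mu^2).\tag{10}$$

Given $\omega$, the law of $\|v\|$ is the exponential tilt of the chi law with parameter $u=\mu\omega_1$. The Kullback–Leibler divergence of the chi law from this tilt is $\log\mathbb Ee^{u(\chi-\mathbb E\chi)}\le u^2/2$, by Gaussian concentration. Pinsker's inequality, applied to $\chi\omega$ and $v$, gives
$$d_{TV}\big(z,\mathcal N(\mu,1)\big)=O\big((1+\mu^2)/\sqrt n\big).\tag{11}$$

At $\mu=0$ the variable $z$ is standard normal. For even $f$, we have $\mathbb E_\mu f(z)=\mathbb E_0[f(z)e^{-\mu^2/2}\cosh(\mu v_1)]$. By Cauchy–Schwarz,
$$|\mathbb E_\mu f(z)-\mathbb Ef(g)|\le\|f\|_\phi\sqrt{\cosh(\mu^2)-1}\le\|f\|_\phi\,\mu^2e^{\mu^2/2}.\tag{12}$$
The same bound holds with $\mu+g$ in place of $z$.

Let $S$ be the support of $\bar\mu$, so that $\|\mu_{S^c}\|^2=o(dN)$. By (10) and Cauchy–Schwarz, any fixed set $E$ of size $o(dN)$ satisfies
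$$\sum_{k\in E}|z_k^2-\mu_k^2|=o_P(dN).\tag{13}$$
Also $\sum_k|\mu_k^2-\bar\mu_k^2|=o(dN)$. So it suffices to prove the claim with $\mu$ in place of $\bar\mu$.

*The case $\beta=0$.* For a small $\eta>0$, let $E=S\cup\{k:\mu_k^2>\eta N\}$, which has size $O(d)$. For $k\notin E$ and $u>1$, Hölder's inequality gives
$$\mathbb P(z_k^2>t^2)\le(2p^{-1-\varepsilon/2})^{1-1/u}\,p^{(u-1)\eta/2}.$$
This is $o(1/p)$ if we take $u$ large and then $\eta$ small. With probability tending to one, only $E$ contributes to the sum. Now use (13) and $|\psi(z)-\psi(\mu)|\le|z^2-\mu^2|$.

*The case $\beta>0$.* Let $E=S\cup\{k:|\mu_k|>1\}$, which has size $o(dN)$. Write $\psi_0(z)=\psi(z)-z^2$ and $M=p^{-\eta}\sqrt d\ge\|\psi_0\|_\infty$. Put $f_k=\psi_0(z_k)$ for $k\in E$, and $f_k=\psi(z_k)$ otherwise. We claim that
$$\operatorname{var}\Big(\sum_kf_k\Big)\le\|W\|\sum_k\mathbb Ef_k^2.$$
To see this, expand $\mathbb E(f_k\mid\xi_k)$ in orthonormal Hermite polynomials. Distinct multi-indices are uncorrelated. A multi-index of degree $r\ge1$ has as its covariance matrix across $k$ the entrywise power $W^{\circ r}$, whose norm is at most $\|W\|$ by the Schur product theorem. The $f_k$ are independent given the $\xi_k$, which proves the claim.

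Apply (12) to $\psi^2$ for $k\notin E$, noting that $\|\psi^2\|_\phi=O(1+M^2)$. This gives
$$\sum_k\mathbb Ef_k^2\le p\|\psi\|_\phi^2+O\big((1+M^2)dN\big)=o(d^2N^2).$$
So $\sum_kf_k$ equals its mean up to $o_P(dN)$. By (12), the coordinates outside $E$ contribute $o(dN)$ to this mean. By (11),
$$\sum_{k\in E}\big|\mathbb Ef_k-F_{\psi_0}(\mu_k)\big|=O(MdN/\sqrt n)=o(dN).$$
Since $F_{\psi_0}(\mu)=F_\psi(\mu)-\mu^2-1$, adding back the squares by means of (13) gives
$$\sum_k\psi(z_k)=\sum_{k\in E}F_\psi(\mu_k)+o_P(dN).$$
For large $n$ we have $|F_\psi(\mu)|\le2\mu^2$, by (12) if $\mu^2\le\eta N$ and by Lemma 1 otherwise. So $E\setminus S$ contributes $o(dN)$. On $S$, apply the last bound of Lemma 1. ∎

**Proof of Theorem 1.** First keep $\varepsilon$ fixed.

*The linear term.* For one observation $X$, put
$$\tilde Y=X_J-\mathbb E(X_J\mid X_R),\qquad e=X_J-\mathbb E(X_J\mid X_{J^c})=(\Theta^0_{JJ})^{-1}(\Theta_0X)_J.$$
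By (2) and Lemma 2, the Gaussian vector $\tilde Y-e$ has covariance matrix $P^{-1}-(\Theta^0_{JJ})^{-1}=O_P(r_n)$. The projection in Step 1 subtracts from $\sum\tilde Y\tilde Y^T$ a Wishart matrix with $|R|$ degrees of freedom, whose fluctuation is $O_P(\sqrt d)$. Summing over the main sample,
$$Y^TY-mP^{-1}=\sum\big(ee^T-\mathbb Eee^T\big)+o_P(\sqrt n).$$
Inverting gives $\hat P-P=O_P(n^{-1/2})$ and
$$\hat P_{ij}-P_{ij}=-(\Theta^0_i)^T(\hat\Sigma^{(3)}-\Sigma_0)\Theta^0_j+o_P(n^{-1/2}).\tag{14}$$

*The correction.* Condition on the pilot samples and on $Y$. The variable $x_k^\pm$ is the inner product of $V_k$ with a unit vector in the column space of $Y$. The quantity $\mathrm{RSS}_k$ is the squared norm of the component of $V_k$ orthogonal to that space. So $(-z_k^\pm)_k$ has the law described in Lemma 3, where $W$ is the correlation matrix of $\Omega$, $\|W\|\le L^4$, and
$$\mu^\pm=\sqrt{\frac m{2(1\pm\hat\varrho)}}\bigg(\frac{w_i}{\hat P_{ii}^{1/2}}\pm\frac{w_j}{\hat P_{jj}^{1/2}}\bigg).$$
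Define $\bar\mu^\pm$ in the same way from $\bar w_l$, $P$ and $\varrho=P_{ij}/(P_{ii}P_{jj})^{1/2}$. For $i\neq j$, Condition 1 keeps $|\varrho|$ away from one. By Lemma 2, the hypotheses of Lemma 3 hold in probability. Therefore
$$\hat Q_\pm=\|\bar\mu^\pm\|^2+E_\pm+o_P(dN),\qquad E_\pm=\kappa dN-\sum_k\min\{(\bar\mu_k^\pm)^2,t^2\}.$$
The last sum has at most $(1+o_P(1))d$ non-zero terms, each lying in $[0,(2\kappa+\varepsilon)N]$. Thus $|E_\pm|\le(\kappa+\varepsilon+o_P(1))dN$. By polarization,
$$\frac{1+\varrho}2\|\bar\mu^+\|^2-\frac{1-\varrho}2\|\bar\mu^-\|^2=\frac{m\,\bar w_i^T\bar w_j}{(P_{ii}P_{jj})^{1/2}}.$$
Combining this with (2), (4) and Lemma 2 gives
$$\hat T_{ij}-\Theta^0_{ij}=(\hat P_{ij}-P_{ij})+\frac{(P_{ii}P_{jj})^{1/2}}m\Big(\frac{1+\varrho}2E_+-\frac{1-\varrho}2E_-\Big)+o_P(r_n).$$
The middle term is determined by $\Theta_0$ and the pilot samples. Its absolute value is at most
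$$\Big(\frac{\kappa+\varepsilon}{1-2\varepsilon}+o_P(1)\Big)\sqrt{\Theta^0_{ii}\Theta^0_{jj}}\;r_n.$$

*Letting $\varepsilon$ tend to zero.* Replacing $\hat\Sigma^{(3)}$ by $\hat\Sigma$ in (14) adds a centred term of variance at most $C\varepsilon/n$, where $C$ depends only on $L$. All the convergence statements are uniform over $\mathcal G$ for each fixed $\varepsilon$. By a diagonal argument, they persist along a deterministic sequence $\varepsilon\to0$. The middle term, truncated at $\pm\kappa(\Theta^0_{ii}\Theta^0_{jj})^{1/2}r_n$, is the required bias. ∎

**Proof of Corollary 1.** The $(1-\alpha)$-quantile of $|B+\sigma g|$ is continuous and homogeneous in $(B,\sigma)\in[0,\infty)^2$, and positive away from the origin. This gives the consistency of $\ell_n(\hat P)$. As $\kappa>0$, it also gives $\ell_n(\Theta^0_{JJ})\asymp r_n+n^{-1/2}$. So the $o_P$ term of Theorem 1 is $o_P(\ell_n(\Theta^0_{JJ}))$.

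Up to $o_P(n^{-1/2})$, the linear term is a function of the main sample. That function is asymptotically $\mathcal N(0,\sigma_{ij}^2/n)$ and independent of the bias. Now $\mathbb P(|B+\sigma g|\le\ell)$ is decreasing in $|B|$. So the coverage claim holds for every constant factor larger than one, and hence for some $c_n\to1$. If $r_n=O(n^{-1/2})$, the boundedness of the normal density allows $c_n=1$. ∎

### 3.3 Proofs for optimality

**Lemma 4.** *Let $\beta<1/2$, $\varepsilon\in(0,1/5)$, $t^2=2(1-\varepsilon)\kappa N$ and $q=\lfloor(p-2)/2\rfloor$. There are non-negative measures $\nu_0,\nu_1$ with $\int(1+\mu^2/N)\,d\nu_k\le2\varepsilon$ that have the following property. Define probability measures*
$$\pi_k=\frac dq\big(k(1-5\varepsilon)\delta_t+\nu_k\big)+(\text{remaining mass})\,\delta_0,\qquad k=0,1.$$
*Then the total variation distance between $(\pi_0*\phi)^{\otimes q}$ and $(\pi_1*\phi)^{\otimes q}$ tends to zero.*

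**Proof.** Let $\tilde\phi$ be the $\mathcal N(0,N+1)$ density and $f_0=\phi+(d/p)\tilde\phi$. In the Hilbert space $L^2(1/f_0)$, consider the convex set of functions $H*\phi$, where $H$ is a finitely supported signed measure with $\int(1+\mu^2/N)\,d|H|\le\varepsilon$. We claim that its distance from $\phi(\cdot-t)$ is $o(\sqrt p/d)$.

Suppose not. Along a subsequence, the separating hyperplane theorem gives a function $\psi$, normalized by $F_\psi(t)=1$, with
$$\int\psi^2f_0=O(d^2/p),\qquad |F_\psi(\mu)|\le(1+\mu^2/N)/\varepsilon\quad\text{for all }\mu.$$
Hence $\|\psi\|_\phi^2=O(d^2/p)$ and $\int\psi^2\tilde\phi=O(d)$. Localize $\psi$ at $t$, with $c<1$ fixed. Comparing normal densities gives
$$\mathbb E\psi(cz+sg)^2\le s^{-1}\sqrt{N+1}\;e^{z^2/(2N)}\int\psi^2\tilde\phi.$$
Since $t^2=O(N)$, (7) yields $\|\psi^{\rm loc}\|_\infty^2=O(d\sqrt N)$.

By (6), the function $|F_{\psi^{\rm loc}}|$ has a maximum of at least one, attained at $t/c+O(1)$. Divide $\psi^{\rm loc}$ by the value of $F_{\psi^{\rm loc}}$ at that point. For any fixed $0<a<1/2-\beta$ and $b>\beta/2$, we obtain an $(aN,bN)$-admissible pair for large $n$. Thus
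$$\tau(a,b)\le2(1-\varepsilon)\kappa/c^2.$$
By Proposition 1, $\tau(a,b)\to2\kappa$ as $(a,b)\to(1/2-\beta,\beta/2)$, also when $\beta=0$. Taking $c$ close to one gives a contradiction, which proves the claim.

Take $H=H_+-H_-$ as provided by the claim, and set
$$\nu_0=\tfrac\varepsilon2\,\mathcal N(0,N)+(1-5\varepsilon)H_+,\qquad \nu_1=\tfrac\varepsilon2\,\mathcal N(0,N)+(1-5\varepsilon)H_-.$$
Then $\pi_0*\phi\gtrsim f_0$, and
$$(\pi_1-\pi_0)*\phi=\frac dq(1-5\varepsilon)\big[\phi(\cdot-t)-H*\phi-(1-H(\mathbb R))\phi\big].$$
As $\int\phi^2/f_0\le1=o(p/d^2)$, the $\chi^2$-divergence for one coordinate is $o(1/p)$. The divergence of the $q$-fold products therefore tends to zero. ∎

**Proof of Theorem 2.** Write $\sigma^2=A_{ii}A_{jj}+A_{ij}^2$, $B=\kappa(A_{ii}A_{jj})^{1/2}r_n$ and $\ell=\ell_n(A)$.

*The prior.* Let
$$u_\pm=e_i/A_{ii}^{1/2}\pm e_j/A_{jj}^{1/2},\qquad v^\pm=Au_\pm/(u_\pm^TAu_\pm)^{1/2},$$
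with $v^-=0$ if $i=j$. Then
$$(v^\pm)^TA^{-1}v^\pm\le1,\qquad v_i^\pm v_j^\pm=\tfrac12\big(A_{ij}\pm(A_{ii}A_{jj})^{1/2}\big).$$
Let $\dot A=A(e_ie_j^T+e_je_i^T)A/\sigma$. It satisfies $\dot A_{ij}=\sigma$ and $\operatorname{tr}[(A^{-1}\dot A)^2]=2$.

Fix a large $M$ and a small $\varepsilon$. Draw $\vartheta$ from $\mathcal N(0,M^2)$ conditioned on $|\vartheta|\le\log n$, and draw an independent uniform sign $\varsigma$. Draw vectors $\mu^+,\mu^-\in\mathbb R^q$ with independent entries, using $\pi_1$ for $\mu^{\varsigma}$ and $\pi_0$ for $\mu^{-\varsigma}$.

Let $X_J$ be centred Gaussian with precision matrix $A+\vartheta\dot A/\sqrt n$. Let two further blocks of $q$ coordinates be
$$(1-\varepsilon)\,\mu_k^\pm\,(v^\pm)^TX_J/\sqrt n+\zeta_k^\pm,$$
where the $\zeta_k^\pm$ and any remaining coordinates are independent standard normal. The resulting precision matrix has $\Theta^0_{J^cJ^c}=I$ and
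$$\Theta^0_{JJ}=A+\frac{\vartheta\dot A}{\sqrt n}+\frac{(1-\varepsilon)^2}n\sum_\pm\|\mu^\pm\|^2\,v^\pm(v^\pm)^T.$$

The expected total number of non-zero entries of $\mu^+$ and $\mu^-$ is at most $(1-\varepsilon)d$. So there are at most $d-1$ of them with probability tending to one. The component $\delta_t$ contributes $(1-5\varepsilon+o_P(1))dt^2$ to $\|\mu^\varsigma\|^2$. By Markov's inequality, the components $\nu_0,\nu_1$ contribute at most $\sqrt\varepsilon\,dN$ to the two squared norms, except with probability $4\sqrt\varepsilon$. On these events $\|\Theta^0_{JJ^c}\|=O(\sqrt{r_n})$. Hence, except with prior probability $4\sqrt\varepsilon+o(1)$, we have $\Theta_0\in\mathcal G(A)$ and
$$\big|\Theta^0_{ij}-(1+\kappa r_n)A_{ij}-\sigma\vartheta/\sqrt n-\varsigma B\big|\le C\sqrt\varepsilon\,\ell,\tag{15}$$
where $C$ does not depend on $\varepsilon$ or $M$.

*The posterior.* Let $Y$ be the $n\times|J|$ matrix of observations on $X_J$. With probability tending to one, $(1-\varepsilon)\|Yv^\pm\|\le\sqrt n$. Given such a $Y$, each column in the two blocks can be generated by randomization from one $\mathcal N(\mu_k^\pm,1)$ variable. By Lemma 4, the conditional laws of the other columns under $\varsigma=+$ and $\varsigma=-$ differ by $o(1)$ in total variation. These laws do not involve $\vartheta$.

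The log-likelihood ratio of $Y$ against $\vartheta=0$ equals $\vartheta\Delta_n-\vartheta^2/2+O(\log^3n/\sqrt n)$. Here $\Delta_n=O_P(1)$ is a function of $Y$, and the remainder is deterministic. So, up to $o_P(1)$ in total variation, the posterior makes $\varsigma$ uniform and $\vartheta$ an independent normal variable with variance $M^2/(1+M^2)$.

*The coverage.* Take $\varepsilon$ so small that $c_0+C\sqrt\varepsilon\le c_1:=(1+c_0)/2$. Put $\sigma_M=\sigma M/\sqrt{n(1+M^2)}$. By (15), the prior average of $\mathbb P(|T-\Theta^0_{ij}|\le c_0\ell)$ is at most
$$\sup_x\mathbb E\,k(x+\sigma_Mg)+4\sqrt\varepsilon+o(1),\qquad k(y)=\tfrac12\sum_\pm1\{|y\pm B|\le c_1\ell\}.$$
If $c_1\ell<B$, then $k\le1/2$. Otherwise $k$ is even and non-increasing in $|y|$, so the supremum is attained at $x=0$. In both cases the supremum is at most
$$\max\big\{1/2,\ \mathbb P(|B+\sigma_Mg|\le c_1\ell)\big\}.$$

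Recall that $\ell$ is the $(1-\alpha)$-quantile of $|B+\sigma g/\sqrt n|$, with $\alpha<1/2$ and $c_1<1$. The pairs $(B/\ell,\ \sigma/(\sqrt n\,\ell))$ lie on a compact curve, whose only point with second coordinate zero is $(1,0)$. Hence, for $M$ large, the last maximum is at most $1-\alpha-\eta$, with $\eta>0$ independent of $n$ and $\varepsilon$. The infimum over $\mathcal G(A)$ is therefore at most
$$\frac{1-\alpha-\eta+4\sqrt\varepsilon}{1-4\sqrt\varepsilon}+o(1).$$
Taking $\varepsilon$ small completes the proof. ∎
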